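\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of a corrected $L^q$ approximate controllability criterion
for linear difference delay equations with distributed delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of S.~Fueyo asserts that a linear difference equation with distributed
delays, of dimension $d$ and largest delay $\Lambda_N$, is $L^q$ approximately
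controllable ($1\le q<\infty$) in time $T>2d\Lambda_N$ if and only if two rank
conditions hold. We give a short duality proof that the two conditions are
sufficient, already for $T\ge d\Lambda_N$, and that the first is necessary. The
remaining assertion is false: a two-dimensional example shows that the second
condition is not necessary. We replace it by a frequency form of a condition of
Y.~Yamamoto and prove the resulting equivalence without realization theory. The
original statement follows when the kernel vanishes near the largest delay.
\end{abstract}

\section{Introduction}

We consider the control system
\begin{equation}\label{sys}
x(t)=\sum_{j=1}^N A_jx(t-\Lambda_j)+\int_0^{\Lambda_N}g(s)x(t-s)\,ds+Bu(t),
\qquad t\ge0,
\end{equation}
with $x(t)\in\R^d$, $u(t)\in\R^m$, delays $0<\Lambda_1<\dots<\Lambda_N$, matrices
$A_j\in\R^{d\times d}$ and $B\in\R^{d\times m}$, and a kernel
$g\in L^\infty([0,\Lambda_N],\R^{d\times d})$. The state space is
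$L^q([-\Lambda_N,0],\R^d)$, where $q\in[1,+\infty)$.

Such equations arise from one-dimensional hyperbolic systems \cite{AD}; see
\cite{BAB} for recent work on their stabilization. Their approximate
controllability is governed by the entire $d\times(d+m)$ matrix function
\begin{equation}\label{Mhat}
\widehat M(p)=\Big[\,e^{p\Lambda_N}\Big(I_d-\sum_{j=1}^NA_je^{-p\Lambda_j}
-\int_0^{\Lambda_N}g(s)e^{-ps}\,ds\Big),\ B\,\Big].
\end{equation}
For $g=0$, Chitour, Fueyo, Mazanti and Sigalotti \cite[Theorem~3.6]{CFMS} proved
that $L^q$ approximate controllability in time $d\Lambda_N$ is equivalent to the
two conditions
\begin{itemize}
\item[(a)] $\rank\widehat M(p)=d$ for every $p\in\C$;
\item[(b)] $\rank[A_N,B]=d$.
\end{itemize}
Fueyo \cite[Theorem~15]{F} stated the same equivalence for arbitrary $g$ and
$T>2d\Lambda_N$. His argument, the only one we know of, first places
System~\eqref{sys} in Yamamoto's realization theory. It then uses Yamamoto's
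approximate B\'ezout identity \cite{Y88}, a lemma of Kamen \cite{K} combined with
a Cauchy--Binet reduction, and finally Yamamoto's reachability criterion
\cite{Y89}.

Our purpose is to give a direct proof. One implication in \cite[Theorem~15]{F}
cannot be proved, because it is false: approximate controllability does not imply
(b) in general (Proposition~\ref{prop:example}). To correct it, call an entire
function $k$ \emph{exponentially small} if there are $C,\varepsilon>0$ such that
$|k(p)|\le Ce^{\varepsilon\re p}$ for $\re p\le0$, and consider the condition
\begin{itemize}
\item[(b$^*$)] some $d\times d$ minor of $\widehat M$ is not exponentially small.
\end{itemize}
It follows from (b), since $\widehat M(p)\to[-A_N,B]$ as $p\to-\infty$. We prove
in Theorem~\ref{th:main} that, for every $T\ge d\Lambda_N$, the $L^q$ approximate
controllability in time $T$ is equivalent to (a) and (b$^*$). This gives all the
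other implications of \cite[Theorem~15]{F}, in half the time
(Corollary~\ref{cor:F}). It also answers the question in \cite[Remark~7]{F}: the
bound $2d\Lambda_N$ is not optimal, and the best bound in terms of $d$ and
$\Lambda_N$ is $d\Lambda_N$.

The proof of sufficiency applies Cramer's rule twice to a solution of the adjoint
equation. In the time domain this gives the bound $d\Lambda_N$. In the frequency
domain it reduces the problem to Liouville's theorem and the maximum principle.
No result of \cite{CFMS,F,K,Y88,Y89} is used.

The ingredients have earlier sources. Condition (b$^*$) is a frequency form of the
second rank condition in Yamamoto's criterion \cite[Theorem~4.1]{Y89}, recalled in
\cite[Proposition~13]{F}; that criterion concerns $q=2$ and gives no bound on the
time. Duality is a standard approach to delay systems \cite{Ma,S}, and the study of
solutions with an entire Laplace transform belongs to the theory of small
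solutions \cite{He,VL}. For $g=0$, the adjugate matrix already underlies the bound
$d\Lambda_N$ in \cite[Lemma~4.6]{CFMS}. Lemma~\ref{lem:PL} is a form of the
Phragm\'en--Lindel\"of principle, which we prove by the classical half-disc method
(see \cite{Bo}). The cofactor construction in the proof of necessity is that of
McCoy's theorem on linear systems over a commutative ring \cite{Mc}.

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:pre} gives the dual
form of the problem. Section~\ref{sec:time} bounds the control time.
Section~\ref{sec:crit} contains the criterion and the counterexample.

\section{Notation}\label{sec:not}

We write $\Lambda=\Lambda_N$, $\R_+=[0,+\infty)$, $\R_-=(-\infty,0]$ and
$\log^+=\max(\log,0)$. The exponent conjugate to $q$ is $q'\in(1,+\infty]$. A
function on an interval is extended by zero, and identities between measurable
functions hold almost everywhere.

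The Laplace transform of a measure or function $\nu$ is
$\widehat\nu(p)=\int e^{-ps}\,d\nu(s)$. If $\nu$ has compact support in $\R_-$,
then $\widehat\nu$ is entire and bounded on every half-plane $\re p\le c$.
Products, minors and adjugates of matrices of measures are computed with the
convolution $*$, whose unit is the Dirac mass $\delta_0$. We set
\[
\mu=\sum_{j=1}^NA_j\delta_{\Lambda_j}+g(s)\,ds,\qquad
D=I_d\delta_0-\mu,\qquad
M=[\,\delta_{-\Lambda}*D,\ B\delta_0\,].
\]
Thus $D$ is supported in $[0,\Lambda]$, $M$ is supported in $[-\Lambda,0]$, and the
Laplace transform of $M$ is \eqref{Mhat}.

\section{Well-posedness, controllability and duality}\label{sec:pre}

Since $\mu$ has no atom at $0$, we can fix $c>0$ such that
$\int e^{-cs}\,d|\mu|(s)<1$, the variation $|\mu|$ being taken in operator norm.
This weighted norm is submultiplicative under convolution. Hence
$R=\sum_{n\ge0}\mu^{*n}$ is a matrix measure on $\R_+$ with
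\[
R*D=D*R=I_d\delta_0,\qquad \int e^{-cs}\,d|R|(s)<+\infty .
\]
In particular $\widehat D(p)$ is invertible for $\re p\ge c$, with inverse
$\widehat R(p)$.

Let $\phi\in L^q([-\Lambda,0],\R^d)$ be an initial state and
$u\in L^q([0,T],\R^m)$ a control. System~\eqref{sys} reads
$D*(\mathbf 1_{\R_+}x)=Bu+\mathbf 1_{\R_+}(\mu*\phi)$. It therefore has a unique
solution that is locally in $L^q$, namely
\begin{equation}\label{sol}
x=\phi+R*\big(\mathbf 1_{\R_+}(\mu*\phi)\big)+R*Bu .
\end{equation}
The state at time $T$ is $x_T(\theta)=x(T+\theta)$, $\theta\in[-\Lambda,0]$.

\begin{definition}
System~\eqref{sys} is \emph{$L^q$ approximately controllable in time $T>0$} if, for
each initial state $\phi$, the states $x_T$ produced by the controls
$u\in L^q([0,T],\R^m)$ are dense in $L^q([-\Lambda,0],\R^d)$.
\end{definition}

\begin{definition}
An \emph{adjoint solution} is a row vector
$z\in L^{q'}_{\rm loc}(\R,\R^{1\times d})$, supported in $\R_+$, such that $z*D$ is
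supported in $[0,\Lambda]$.
\end{definition}

\begin{proposition}\label{prop:dual}
System~\eqref{sys} is $L^q$ approximately controllable in time $T>0$ if and only if
$z=0$ is the only adjoint solution with $zB=0$ on $[0,T]$.
\end{proposition}

\begin{proof}
By \eqref{sol}, changing $\phi$ only translates the set of final states, so we may
take $x=R*Bu$. The continuous linear forms on the state space are
$\psi\mapsto\int_0^\Lambda\varphi(s)\psi(-s)\,ds$ with
$\varphi\in L^{q'}([0,\Lambda],\R^{1\times d})$. They correspond bijectively to the
adjoint solutions through $z=\varphi*R$ and $\varphi=z*D$. By Fubini's theorem,
\[
\int_0^\Lambda\varphi(s)x_T(-s)\,ds=(\varphi*R*Bu)(T)=\int_0^Tz(s)Bu(T-s)\,ds .
\]
So $\varphi$ annihilates all final states exactly when $zB=0$ on $[0,T]$, and the
Hahn--Banach theorem concludes the proof.
\end{proof}

The formula $z=\varphi*R$ also shows that every adjoint solution satisfies
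\begin{equation}\label{zhat}
\int_0^{+\infty}e^{-cs}\|z(s)\|\,ds<+\infty,\qquad
\widehat z(p)=\widehat\varphi(p)\widehat D(p)^{-1}\quad\text{for }\re p\ge c .
\end{equation}

\section{Upper bound on the time of controllability}\label{sec:time}

\begin{lemma}\label{lem:time}
If $z$ is an adjoint solution and $zB=0$ on $[0,d\Lambda]$, then $zB=0$ on $\R$.
\end{lemma}

\begin{proof}
Multiplying $z*D=\varphi$ on the right by $(\adj D)B$ gives
\[
(\det D)*(zB)=\varphi*(\adj D)B .
\]
The left-hand side vanishes on $(-\infty,d\Lambda]$, because $\det D$ is supported
in $\R_+$. The right-hand side vanishes on $(d\Lambda,+\infty)$, because $\varphi$
is supported in $[0,\Lambda]$ and $\adj D$ in $[0,(d-1)\Lambda]$. Hence both sides
are zero. Taking Laplace transforms on $\re p\ge c$, where $\det\widehat D\neq0$,
we get $\widehat zB=0$, and so $zB=0$.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:dual} and Lemma~\ref{lem:time}, approximate
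controllability in some time implies approximate controllability in every time
$T\ge d\Lambda$. This bound is attained by the system $x_i(t)=x_{i+1}(t-\Lambda)$
for $i<d$, $x_d(t)=u(t)$. Its solution from $\phi=0$ is
$x_i(t)=u(t-(d-i)\Lambda)$. Every state is reached at time $d\Lambda$, whereas for
$T<d\Lambda$ the first component of $x_T$ vanishes on a fixed interval starting at
$-\Lambda$.
\end{remark}

\section{Frequency criterion for $L^q$ approximate controllability}
\label{sec:crit}

We need one fact about scalar entire functions.

\begin{lemma}\label{lem:PL}
Let $f$ and $k$ be entire. Suppose that $f$ is bounded on the line $\re p=c$ and
unbounded on the half-plane $\re p\le c$, and that $k$ and $kf$ are bounded on this
half-plane. Then $k$ is exponentially small.
\end{lemma}

\begin{proof}
Change $p$ into $c-p$, and multiply $f$ and $k$ by small positive constants. We may
then assume that $|f|\le1$ on $i\R$ and that $|k|\le1$ and $|kf|\le1$ for
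$\re p\ge0$. Fix $p_0$ with $\re p_0>0$ and $|f(p_0)|>1$.

For $r>|p_0|$, extend $\log^+|f|$ from the right half of the circle $|\zeta|=r$ to
a continuous function on the circle that is odd under $\zeta\mapsto-\bar\zeta$. Let
$h_r$ be its Poisson integral. By symmetry $h_r$ vanishes on the vertical diameter.
So $h_r=\log^+|f|\le-\log|k|$ on the whole boundary of the half-disc
$\{|p|<r,\ \re p>0\}$. The maximum principle for the subharmonic functions
$\log|f|-h_r$ and $\log|k|+h_r$ gives
\begin{equation}\label{sandwich}
\log|f|\le h_r\le-\log|k|\qquad\text{in the half-disc.}
\end{equation}
Pairing $\zeta=re^{i\theta}$ with $-\bar\zeta$ in the Poisson integral, and using
$|\zeta+\bar p|^2-|\zeta-p|^2=4\re p\,\re\zeta$, we find
\[
h_r(p)=\frac{2\re p}{\pi}\int_{-\pi/2}^{\pi/2}
\frac{r^2-|p|^2}{|\zeta-p|^2\,|\zeta+\bar p|^2}\;(\re\zeta)\log^+|f(\zeta)|\,d\theta .
\]
Fix $p$ with $\re p>0$ and let $r\to+\infty$. The fraction under the integral is
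$r^{-2}(1+o(1))$ uniformly in $\theta$, and the rest of the integrand is
nonnegative and independent of $p$. Hence $h_r(p)/h_r(p_0)\to\re p/\re p_0$. By
\eqref{sandwich},
\[
-\log|k(p)|\ \ge\ \frac{h_r(p)}{h_r(p_0)}\log|f(p_0)|\ \longrightarrow\
\varepsilon\re p,\qquad\text{where }\varepsilon=\frac{\log|f(p_0)|}{\re p_0}>0 .
\]
Thus $|k(p)|\le e^{-\varepsilon\re p}$ for $\re p>0$. Returning to the original
variable proves the lemma.
\end{proof}

\begin{theorem}\label{th:main}
Let $q\in[1,+\infty)$ and $T\ge d\Lambda_N$. System~\eqref{sys} is $L^q$
approximately controllable in time $T$ if and only if \textup{(a)} and
\textup{(b$^*$)} hold. If one of these conditions fails, the system is not $L^q$
approximately controllable in any time.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Assume (a), and suppose that the system is not approximately
controllable in time $T$. We show that (b$^*$) fails. By
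Proposition~\ref{prop:dual} and Lemma~\ref{lem:time}, there is an adjoint solution
$z\ne0$ with $zB=0$ on $\R$. Then $\eta=z*M=[\delta_{-\Lambda}*z*D,\,0]$ is
integrable and supported in $[-\Lambda,0]$. By \eqref{zhat}, $\widehat z$ extends to
a meromorphic row vector $Z$ on $\C$, and $Z\widehat M=\widehat\eta$.

Let $G$ be any $d\times d$ submatrix of $\widehat M$ and $k=\det G$. Then
\[
kZ=(ZG)\adj G,
\]
and the entries of $ZG$ are entries of $\widehat\eta$. As $\eta$ and $M$ have
compact support in $\R_-$, both $k$ and $kZ$ are entire and bounded on
$\re p\le c$. By (a), the minors $k$ have no common zero, so $Z$ is entire.

By \eqref{zhat}, $Z$ is bounded on $\re p\ge c$ and tends to $0$ as $p\to+\infty$.
Since $Z\not\equiv0$, Liouville's theorem shows that some entry $f$ of $Z$ is
unbounded on $\re p\le c$. By Lemma~\ref{lem:PL}, every minor $k$ is exponentially
small.

\medskip
\emph{Necessity.} To rule out approximate controllability in every time, it
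suffices to find a continuous $y:\R\to\R^{1\times d}$ such that
\begin{equation}\label{obstruction}
y\not\equiv0\ \text{ on }\R_+,\qquad y*M=0\ \text{ on }\R_+ .
\end{equation}
Indeed, $M$ is supported in $\R_-$, so $z=\mathbf 1_{\R_+}y$ also satisfies $z*M=0$
on $\R_+$. Thus $z$ is a nonzero adjoint solution with $zB=0$, and
Proposition~\ref{prop:dual} applies.

If (a) fails, then $v\widehat M(p_0)=0$ for some $p_0\in\C$ and some nonzero complex
row vector $v$, which we scale so that $\re v\neq0$. The function
$y(t)=\re(e^{p_0t}v)$ satisfies \eqref{obstruction}.

Suppose now that (b$^*$) fails. In the ring of real measures with compact support
in $\R_-$, let $J$ be the ideal of those whose support does not contain $0$. We use
the Paley--Wiener--Schwartz theorem \cite[Theorem~7.3.1]{Ho}: if $\alpha\le\beta$
and a compactly supported measure $\nu$ satisfies
$|\widehat\nu(p)|\le C\max(e^{-\alpha\re p},e^{-\beta\re p})$ on $\C$, then
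$\supp\nu\subset[\alpha,\beta]$. With $\alpha=-d\Lambda$ and $\beta<0$ close to $0$,
it shows that every $d\times d$ minor of $M$ lies in $J$.

Let $S$ be a square submatrix of $M$ with $\det S\notin J$, of the largest possible
size $n$. The empty matrix, with determinant $\delta_0$, is allowed, so $0\le n<d$.
Border $S$ with one more row of $M$, and then with the corresponding $n+1$ entries
of a variable column $\xi$ of length $d$. Expanded along its last column, the
resulting determinant is $w*\xi$, where $w$ is a fixed row vector having
$\pm\det S$ among its entries. Hence $0\in\supp w$. When $\xi$ is a column of $M$,
this determinant is zero or, up to sign, a minor of size $n+1$, so it lies in $J$.
Hence $w*M$ is supported in $(-\infty,-\varepsilon]$ for some $\varepsilon>0$.
Since $0\in\supp w$, there is a real $\chi\in C_c^\infty(0,\varepsilon)$ with
$(\chi*w)(\varepsilon/2)\ne0$. The function $y=\chi*w$ satisfies
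\eqref{obstruction}.
\end{proof}

We now return to the two conditions of \cite[Theorem~15]{F}.

\begin{corollary}\label{cor:F}
Let $q\in[1,+\infty)$ and $T\ge d\Lambda_N$.
\begin{enumerate}
\item If \textup{(a)} and \textup{(b)} hold, System~\eqref{sys} is $L^q$
approximately controllable in time $T$.
\item If System~\eqref{sys} is $L^q$ approximately controllable in time $T$, then
\textup{(a)} holds. If moreover $g=0$ on some interval
$(\Lambda_N-\varepsilon,\Lambda_N)$ with $\varepsilon>0$, then \textup{(b)} holds
too.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{Mhat}, $\widehat M(p)\to[-A_N,B]$ as $p\to-\infty$ along the real axis, so
(b) implies (b$^*$). If $g$ vanishes near $\Lambda_N$, the entries of
$\widehat M-[-A_N,B]$ are exponentially small. Each minor of $\widehat M$ then
differs from the corresponding minor of $[-A_N,B]$ by an exponentially small
function, so (b$^*$) implies (b). Apply Theorem~\ref{th:main}.
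\end{proof}

Without a restriction on $g$, condition (b) is not necessary. Consider
\begin{equation}\label{example}
x_1(t)=\int_0^1x_2(t-s)\,ds,\qquad x_2(t)=x_2(t-1)+u(t).
\end{equation}
This is System~\eqref{sys} with $d=2$, $m=N=1$, $\Lambda_1=1$ and
\[
A_1=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
g\equiv\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
B=\begin{pmatrix}0\\1\end{pmatrix}.
\]

\begin{proposition}\label{prop:example}
System~\eqref{example} is $L^q$ approximately controllable in time $T$ for all
$q\in[1,+\infty)$ and $T\ge2$, although $\rank[A_1,B]=1<d$.
\end{proposition}

\begin{proof}
We argue directly, without Theorem~\ref{th:main}. Whatever the initial state, $x_2$
can be prescribed freely in $L^q([0,T])$ by taking $u(t)=x_2(t)-x_2(t-1)$. Let
$(\psi_1,\psi_2)$ be a target and let $\chi\in C_c^\infty(-1,0)$. For
$\theta\in(-1,0)$, prescribe $x_2(T+\theta)=\psi_2(\theta)$ and
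$x_2(T-1+\theta)=-\chi'(\theta)$. Then
\[
x_1(T+\theta)=\int_{T-1+\theta}^{T+\theta}x_2(s)\,ds
=\chi(\theta)+\int_{-1}^{\theta}\psi_2(s)\,ds .
\]
As $C_c^\infty(-1,0)$ is dense in $L^q([-1,0])$, this can be made arbitrarily close
to $\psi_1$.
\end{proof}

\begin{remark}
For System~\eqref{example},
\[
\widehat M(p)=\begin{pmatrix}e^p&(1-e^p)/p&0\\0&e^p-1&1\end{pmatrix}.
\]
The minor $e^p$ gives (a). The minor $(1-e^p)/p$ tends to $0$ as $p\to-\infty$, but
not exponentially, and gives (b$^*$). The example thus agrees with
Theorem~\ref{th:main}, and also with Yamamoto's criterion.

The step of \cite{F} that fails is its Lemma~14, which identifies Yamamoto's second
condition with (b). Its proof discards the restriction of $\delta_{-\Lambda}*g$ to
$[-\varepsilon,0]$ because this restriction tends to zero as a distribution when
$\varepsilon\to0$. However, its class modulo $J$ does not depend on $\varepsilon$,
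and it is nonzero in the example.
\end{remark}

\section{Conclusion}

For $q\in[1,+\infty)$ and $T\ge d\Lambda_N$, the $L^q$ approximate controllability
of System~\eqref{sys} in time $T$ can be read on the $d\times d$ minors of
$\widehat M$: they must have no common zero, and they must not all be exponentially
small. The condition $\rank[A_N,B]=d$ is a convenient sufficient test for the second
requirement. It is necessary when the kernel vanishes near $\Lambda_N$, but in
general the distributed delay can compensate for a loss of rank in $[A_N,B]$.

\end{document}
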